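# Noisy Optimization: A Sharp Condition for Convergence with a Fixed Number of Resamplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolution strategy with a fixed number of resamplings is known to converge log-linearly, with high probability, when the relative noise vanishes like a power of the distance to the optimum [5]. We determine how fast the noise really has to vanish, for a class of step-size adaptive strategies. Let $\varepsilon(r)$ be the relative noise at distance $r$. For an unbiased step-size rule, a fixed number of resamplings preserves log-linear convergence if and only if $\sum_k \varepsilon(e^{-k})^\kappa/\sqrt k<\infty$, where $\kappa$ is determined by the behavior of the rule on linear functions. The rate per iteration is then exactly the noise-free one, and convergence is almost sure if $\varepsilon$ is bounded. Biased rules are also treated. For arbitrary rank-based updates, we replace the dimension-dependent threshold of [5] by the optimal one.

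## 1 Introduction

In noisy black-box optimization, a query at $x\in\mathbb R^d$ returns $f(x,\omega)$, with a fresh independent $\omega$ each time, and the goal is to minimize $\mathbb E f(x,\omega)$. A simple defense against noise is to average $Y$ evaluations of each search point. We ask when a constant $Y$ is enough for an evolution strategy (ES).

Throughout, the optimum is $0$ and $\mathbb E f(x,\omega)=\|x\|^p$. Here $p\ge1$ and $\|\cdot\|$ is a norm of class $C^2$ away from $0$, which covers the sphere and all ellipsoids. The Euclidean norm is written $|\cdot|$, and $\tilde x_n$ is the point used in the $n$-th evaluation.

### 1.1 Convergence rates

Convergence is *log-linear* if $\limsup_n \frac1n\log\|\tilde x_n\|<0$. Without noise, the limit is known to exist for several strategies, through the stability of a normalized Markov chain [2, 3, 14]. The main condition in [14] is that the logarithm of the step-size increases on average on linear functions.

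### 1.2 Additive and multiplicative noise models

Under additive noise, growing numbers of resamplings yield polynomial rates [1]. Under multiplicative noise, the scale-invariant $(1+1)$-ES converges or diverges according to the lower end of the support of the noise [8]. The effect of averaging on rankings is analyzed in [11], and adaptive resampling for multiplicative noise is proposed in [15].

It has long been observed that the step-size performs a kind of random walk once noise dominates selection, and that the bias of the step-size rule then matters [4, 7]. Our analysis makes this picture quantitative.

### 1.3 Polynomially vanishing noise

Cauwet [5] assumes $\operatorname{Var} f(x,\omega)\le\|x\|^{pz}$, and considers an ES whose noise-free distance and step-size lie between constant multiples of $e^{-\alpha' n}$ and $e^{-\alpha n}$ with probability $1-\delta$. The main theorem of [5] states that, for large $Y$, the same holds under noise with probability $(1-\delta)^2$, provided that

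$$z>2+\frac{2(\alpha'-\alpha)}{p\alpha}\,\bigl(p+\max(p,d)\bigr).\tag{1}$$

The closest later result we know is Gissler's coupling theorem [6], which transfers the exact rate of an ES from a quadratic model to a smooth function. Both arguments use a perturbation that decays like a power, and both show that the perturbed and unperturbed runs never separate. They leave open what happens between $z>2$ and the multiplicative case $z=2$.

### 1.4 A more general noise model

A *noise profile* is a nondecreasing function $\varepsilon:(0,\infty)\to(0,\infty)$ such that $\varepsilon(tr)\le t^\ell\varepsilon(r)$ for some $\ell\ge0$ and all $t\ge1$, $r>0$. We consider the variance bound

$$\operatorname{Var} f(x,\omega)\le \|x\|^{2p}\,\varepsilon(\|x\|)^2,\tag{2}$$

and its special case

$$f(x,\omega)=\|x\|^p\bigl(1+\varepsilon(\|x\|)\,noise_\omega\bigr),\tag{3}$$

where $noise_\omega$ has a fixed law with mean $0$, variance at most $1$ and a bounded density.

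The setting of [5] is Eq. 2 with $\varepsilon(r)=r^{p(z/2-1)}$. Multiplicative noise is Eq. 3 with constant $\varepsilon$. We show that the boundary of log-linear convergence lies at powers of $1/\log(1/r)$, and we locate it by a series test.

## 2 Theoretical analysis

Section 2.1 describes the algorithms and the constants attached to them. Section 2.2 states and proves the results.

### 2.1 Preliminary: noise-free case

Fix $\lambda\ge2$ and $\tau\ge0$. The choice $\tau=0$ gives the sampling of [5], and $\tau>0$ allows self-adaptation.

> **Algorithm 1.** Start from $x_0\in\mathbb R^d$ and $\sigma_0>0$. For $n=0,1,\dots$:
>
> 1. Draw $U_n=(\xi_{n,i},N_{n,i})_{i\le\lambda}$, consisting of independent standard Gaussian vectors of $\mathbb R\times\mathbb R^d$.
> 2. Set $M_{n,i}=e^{\tau\xi_{n,i}}N_{n,i}$ and $x_{n,i}=x_n+\sigma_nM_{n,i}$.
> 3. Average $Y$ evaluations at each $x_{n,i}$. Let the permutation $\pi_n$ sort the averages increasingly, with ties broken by index.
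> 4. Compute $(x_{n+1},\sigma_{n+1})$ as a measurable function of the initial state and $(U_k,\pi_k)_{k\le n}$.

Write $U^\pi$ for the list $U$ reordered by $\pi$. Our main result concerns updates of the form

$$x_{n+1}=x_n+\sigma_n\sum_{i}\gamma_iM_{n,\pi_n(i)},\qquad \sigma_{n+1}=\sigma_n\exp H(U_n^{\pi_n}),\tag{4}$$

with fixed weights $\gamma\ne0$. Let $H^{\rm lin}=H(U^\pi)$, where $\pi$ sorts the first coordinates of the $M_i$. This is the change of $\log\sigma$ on a linear function.

We call the ES (4) *regular* if the following hold.

- **(A1)** $H$ is unchanged when one orthogonal map is applied to all the $N_i$, and $\mathbb E e^{s|H(U)|}<\infty$ for all $s$.
- **(A2)** The step-size can go up, and short steps can make it go down. That is, for some $h\in(0,1]$ and all $t>0$,
$$\mathbb P\bigl(\min_\pi H(U^\pi)\ge2h\bigr)>0,\qquad \mathbb P\bigl(\max_\pi H(U^\pi)\le-2h,\ \max_i\|M_i\|\le t\bigr)>0.$$
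- **(A3)** $a:=\mathbb E H^{\rm lin}>0$.
- **(A4)** There is $A>0$ such that, without noise and from every initial state, $\frac1n\log\sigma_n\to-A$ almost surely.

Assumption (A3) is the condition of [14], and (A4) is the noise-free convergence that we wish to preserve. Examples are given in Section 3. The *bias* of the rule is its mean under random selection,
$$b:=\mathbb E H(U).$$

**Property 1.** *For a regular ES, let $\Lambda(s)=\mathbb E\exp(-sH^{\rm lin})$. There is a unique $\kappa>0$ with $\Lambda(\kappa)=1$. Moreover, $\Lambda<1$ on $(0,\kappa)$ and $\Lambda>1$ outside $[0,\kappa]$.*

*Proof.* The function $\Lambda$ is finite and strictly convex, with $\Lambda(0)=1$ and $\Lambda'(0)=-a<0$. By (A2), $\Lambda(s)\to\infty$ as $s\to\infty$. ∎

Thus $\kappa$ is the classical Cramér–Lundberg exponent of the random walk followed by $\log\sigma_n$ on a linear function.

### 2.2 Noisy case

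Let $\mathcal E$ be the event that the noisy run has exactly the noise-free rate:
$$\mathcal E=\Bigl\{\lim_n\tfrac1n\log\|x_n\|=\lim_n\tfrac1n\log\sigma_n=-A\Bigr\}.$$
Put $\varepsilon_k=\varepsilon(e^{-k})$ and consider the condition

$$\begin{cases}\varepsilon_k\to0&\text{if }b>0,\\[2pt] \sum_{k\ge1}\varepsilon_k^{\kappa}/\sqrt k<\infty&\text{if }b=0,\\[2pt] \sum_{k\ge1}\varepsilon_k^{\kappa}<\infty&\text{if }b<0.\end{cases}\tag{T}$$

**Theorem 1.** *Consider a regular ES, a noise profile $\varepsilon$ and any initial state.*

*(i) Under Eq. 2, if $\sum_k\varepsilon_k^\kappa<\infty$, then $\mathbb P(\mathcal E)\to1$ as $Y\to\infty$.*

*Under Eq. 3, the following also hold.*

*(ii) If (T) holds, then $\mathbb P(\mathcal E)\to1$ as $Y\to\infty$.*

*(iii) Suppose that (T) holds and $b\ge0$. For every $Y\ge1$, $\mathcal E$ occurs almost surely on $\{x_n\to0,\ \sigma_n\to0\}$. If $\varepsilon$ is bounded, there is $Y_0$, independent of the initial state, such that $\mathbb P(\mathcal E)=1$ for all $Y\ge Y_0$.*

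*(iv) Suppose that (T) fails and $b\le0$. For every $Y\ge1$, almost surely $\limsup_n\frac1n\log\|x_n\|\ge0$.*

The second theorem needs no regularity and directly strengthens the theorem of [5].

**Theorem 2.** *Consider Algorithm 1 with any update, and let $0<\alpha\le\alpha'$ and $c_0,C_0>0$. Suppose that without noise, with probability at least $1-\delta$,*
$$\|x_n\|+\sigma_n\le C_0e^{-\alpha n}\quad\text{and}\quad\sigma_n\ge c_0e^{-\alpha'n}\qquad\text{for all }n.\tag{5}$$
*Suppose that $\operatorname{Var}f(x,\omega)\le\|x\|^{pz}$ with*
$$z>z^*:=2+\frac{2(\alpha'-\alpha)}{p\alpha}.$$
*Then, with probability at least $1-\delta-O(Y^{-1/8})$, the noisy run satisfies Eq. 5 and equals the noise-free run driven by the same $U_n$. The statement fails for every $z\le z^*$.*

**Corollary 1.** *Consider a regular ES with $b=0$ under Eq. 3. Let $\beta>0$, and let $\varepsilon(r)=(\log\frac1r)^{-\beta}$ for $r\le1/e$ and $\varepsilon(r)=1$ otherwise. If $\beta>1/(2\kappa)$, then for every sufficiently large constant $Y$,*
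$$\lim_n\frac{\log\|\tilde x_n\|}{n}=-\frac{A}{\lambda Y}\quad\text{almost surely}.$$
*If $\beta\le1/(2\kappa)$, then for every $Y$, almost surely $x_n$ does not converge log-linearly.*

**Proof of Corollary 1.** Apply Theorem 1 with $\varepsilon_k=k^{-\beta}$. The $M_{n,i}$ have a bounded density and a finite mean. By the Borel–Cantelli lemma, eventually $\sigma_n/n^2\le\|x_{n,i}\|\le\|x_n\|+n^2\sigma_n$. Each iteration uses $\lambda Y$ evaluations. ∎

**Remarks.**

- Every $z>2$ satisfies the hypothesis of (i), and so do much more slowly vanishing profiles.
- In (iii), resampling affects whether the run reaches the optimum, but not its rate per iteration. Even $Y=1$ succeeds with probability close to $1$ from suitable states near the optimum (Lemma 5).
- Condition (T) does not involve $p$, the norm, or the law of $noise_\omega$.

**Sketch of proof.** Selection is reliable until $\sigma_n/\|x_n\|$ falls to the level of the relative noise. At iteration $n$, such a fall has probability of order $\varepsilon_n^\kappa$. Then $\log\sigma_n$ moves like a random walk with drift $b$, and progress stalls. The stall outlasts $n$ further iterations with probability of order $n^{-1/2}$ if $b=0$, and of order $1$ if $b<0$. This explains (T).

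Lemmas 1 and 2 give one-step estimates. Lemma 3 shows that noisy iterations of density zero do not change the rate, and Lemmas 4 and 5 show that their density is zero under (T). Lemma 6 bounds the probability of a long stall from below. We use the Lyapunov function method for perturbed random walks (see [9]) and an almost-supermartingale argument in the manner of [12].

**Notation.** Let $\mathbb P_n$ and $\mathbb E_n$ denote conditioning on everything before $U_n$ is drawn, and let $\Delta X_n=X_{n+1}-X_n$. Set
$$\rho_n=\|x_n\|+\sigma_n,\qquad \nu_n=\frac{\varepsilon(\rho_n)}{\sqrt Y},\qquad W_n=\log\frac{\rho_n}{\sigma_n}\ge0,\qquad V_n=W_n+\log\nu_n.$$
Thus $e^{V_n}$ is the noise-to-signal ratio. Also set $Z_n=x_n/\sigma_n$ and $H_n=\Delta\log\sigma_n$. We often omit $n$ in one-step estimates. Positive constants $c,C$ may change from line to line, but never depend on $n$, $Y$ or the initial state.

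We compare $\pi_n$ with three other rankings:

- $\pi^0$ sorts the true values $r_i=\|x_{n,i}\|$.
- $\pi^{\rm lin}$ sorts the $\langle g,M_i\rangle$, where $g$ is the gradient of the norm at $x_n$ (a fixed unit vector if $x_n=0$).
- Under Eq. 3, $\pi^{\rm rand}$ sorts the $S_i$, where $\sqrt Y S_i$ is the sum of the $Y$ noise variables drawn at $x_{n,i}$.

**Lemma 1.** *Under Eq. 2,*
$$\mathbb P_n(\pi_n\ne\pi^0)\le Ce^{V_n/4},\qquad \mathbb P_n(\pi^0\ne\pi^{\rm lin})\le Ce^{-W_n/4}.$$
*Under Eq. 3, also $\mathbb P_n(\pi_n\ne\pi^{\rm rand})\le C(e^{-V_n/4}+e^{-W_n/4})$.*

*Proof.* If $X$ has a density bounded by $C$, then $\mathbb E|X|^{-1/2}\le C$. For any random variable $B\ge0$, the Cauchy–Schwarz and Jensen inequalities then give
$$\mathbb P(|X|\le B)\le\mathbb E\bigl[(B/|X|)^{1/4}\bigr]\le C(\mathbb EB)^{1/4}.\tag{6}$$
By a union bound, it suffices to treat one pair $i\ne j$.

*First bound.* The variable $\|y+N_i\|$ has a density bounded uniformly in $y$. Indeed, the gradient of the norm is bounded away from zero, so by the coarea formula it suffices to bound the integral of the Gaussian density over a convex surface. Almost every line parallel to an axis meets such a surface at most twice. Projecting along each of the $d$ axes bounds the integral by $2d/\sqrt{2\pi}$. Since $\mathbb Ee^{-\tau\xi_i}<\infty$, the variable $X=(r_i-r_j)/\sigma$ also has a uniformly bounded density.

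Let $R=1+\max_k\|M_k\|$ and $r=\max(r_i,r_j)\le R\rho$. We have $|r_i^p-r_j^p|\ge r^{p-1}\sigma|X|$. Given $U$, the difference of the two evaluation errors has mean absolute value at most $2r^p\varepsilon(r)/\sqrt Y$. So a misranking requires $|X|\le B$, where $\mathbb E_nB\le2e^V\,\mathbb ER^{1+\ell}$. Apply Eq. 6.

*Second bound.* We may assume $\|Z\|\ge1$. We have
$$\bigl|\,\|Z+M_i\|-\|Z\|-\langle g,M_i\rangle\bigr|\le C\|M_i\|^2/\|Z\|.$$
This follows from Taylor's formula and homogeneity if $\|M_i\|\le\|Z\|/2$, and from the triangle inequality otherwise. Apply Eq. 6 with $X=\langle g,M_i-M_j\rangle$ and $B=CR^2e^{-W}$.

*Third bound.* If independent real variables have densities at most $K$, then any linear combination whose squared coefficients sum to $1$ has density at most $\sqrt2K$. This consequence of results of Rogozin and Ball is stated in [13]. Hence $X=S_i-S_j$ has a density bounded uniformly in $Y$.

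Outside an event of probability at most $Ce^{-W}$, we have $|r_i/\rho-1|\le Re^{-W}\le1/2$ for all $i$. The averaged fitness $y_i$ then satisfies
$$\Bigl|\frac{y_i-\rho^p}{\rho^p\nu}-S_i\Bigr|\le CR\,\bigl(e^{-V}+e^{-W}|S_i|\bigr).$$
Apply Eq. 6 once more. ∎

**Proof of Theorem 2.** Take $\varepsilon(r)=r^\ell$ with $\ell=p(z/2-1)$. The two runs agree until the first misranking. If their common state at time $n$ satisfies Eq. 5, then
$$e^{V_n}=\frac{\rho_n^{1+\ell}}{\sigma_n\sqrt Y}\le \frac{C_0^{1+\ell}}{c_0\sqrt Y}\,e^{(\alpha'-(1+\ell)\alpha)n}.$$
The exponent is negative exactly when $z>z^*$. Summing the first bound of Lemma 1 over $n$ proves the positive statement.

For $z\le z^*$, take $f=\|x\|^p+\|x\|^{pz/2}\mathcal N$ with $\mathcal N$ standard Gaussian. Consider the following artificial but admissible update. It sets $x_n=e^{-\alpha n}x_0$, with $\|x_0\|=1$, and $\sigma_n=e^{-\alpha'n}$, until $\pi_n\ne\pi^0$ for the first time. It then freezes. Without noise, Eq. 5 holds surely.

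Before freezing, when $\|M_1\|,\|M_2\|\le1/2$, the true gap between the first two offspring is at most $C\|x_n\|^{p-1}\sigma_n\le C\|x_n\|^{pz/2}$. For fixed $Y$, each iteration is therefore misranked with conditional probability bounded below, and the run freezes almost surely. ∎

From now on the ES is regular and Eq. 2 holds. For each fixed $\pi$, the vector $G^\pi=\sum_i\gamma_iM_{\pi(i)}$ has a bounded density. A union bound and the Borel–Cantelli lemma give
$$\mathbb P_n(\|x_{n+1}\|\le t\sigma_n)\le Ct^d,\qquad\text{and a.s. }\ \|x_{n+1}\|\ge\sigma_n/n^2\ \text{ for large }n.\tag{7}$$

By (A1), $H^{\rm lin}_n:=H(U_n^{\pi^{\rm lin}})$ has conditionally the law of $H^{\rm lin}$. Since $\pi^{\rm rand}$ is independent of $U_n$, the variable $H_n^{\rm rand}:=H(U_n^{\pi^{\rm rand}})$ has conditionally the law of $H(U)$. Fix $\theta=\min(1/16,\kappa/4)$.

**Lemma 2.** *There are variables $D_n=D(U_n)$, with all exponential moments finite, that bound $\max_\pi|H(U_n^\pi)|$, $|\Delta\log\rho_n|$, $|\Delta W_n|$ and $|\Delta V_n|$. For each fixed $s\ge0$ and $X\in\{V,W\}$,*
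$$\mathbb E_n|\Delta\log\rho|\le Ce^{-W},\tag{8}$$
$$\mathbb E_n\bigl[|\Delta X+H_n^{\rm lin}|\,e^{sD}\bigr]\le C(e^{-2\theta W}+e^{2\theta V}),\tag{9}$$
*and, under Eq. 3,*
$$\mathbb E_n\bigl[|\Delta X+H_n^{\rm rand}|\,e^{sD}\bigr]\le C(e^{-2\theta W}+e^{-2\theta V}).\tag{10}$$
*There are also $q,w_0>0$ such that, if $W_n\ge w_0$,*
$$\mathbb P_n(\Delta V\le-h)\ge q,\qquad\mathbb P_n(\Delta V\ge h,\ \Delta W\ge h)\ge q.\tag{11}$$

*Proof.* Let $B=\max_\pi(1+\|G^\pi\|)e^{|H(U^\pi)|}$, which has all moments. The triangle inequality gives $B^{-1}\le\rho_{n+1}/\rho_n\le B$ and $|\Delta\rho|\le\sigma B$. Hence
$$|\Delta\log\rho|\le\min(\log B,\ B^2e^{-W}),$$
which proves Eq. 8. The definition of a noise profile gives $|\Delta X+H_n|\le(1+\ell)|\Delta\log\rho|$, so we can take $D=(2+\ell)\log B$. Eqs. 9 and 10 now follow from Lemma 1 and the Cauchy–Schwarz inequality. For Eq. 11, intersect the events of (A2) with $\{B\le B_0\}$ for a large $B_0$, and then take $w_0$ large. ∎

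For fixed real $s,t$, Eq. 9 implies
$$\bigl|\mathbb E_ne^{s\Delta V+t\Delta W}-\Lambda(s+t)\bigr|\le C(e^{-2\theta W}+e^{2\theta V}).\tag{12}$$
By Eq. 9 and Property 1, we can enlarge $w_0$ and fix $v_0>0$ so that, on $\{W\ge w_0,\ V\le-v_0\}$,
$$\begin{aligned}&\mathbb E_n\Delta W\le-a/2,\\ &\mathbb E_ne^{s\Delta V+t\Delta W}\le1-c&&\text{for }(s,t)=(\kappa,-\theta),\ (\kappa,-2\theta),\ (\kappa+\theta,-2\theta),\\ &\mathbb E_ne^{s\Delta V+t\Delta W}\ge1+c&&\text{for }(s,t)=(0,-\theta),\ (\kappa+\theta,0).\end{aligned}\tag{13}$$

We also use the Hájek–Rényi–Chow inequality. If a martingale $S$ starts at $0$ and its increments have second moments at most $C$, then for $\eta,t>0$,
$$\mathbb P\bigl(\sup_j(|S_j|-\eta j)>t\bigr)\le\sum_{j\ge1}\frac{C}{(t+\eta j)^2}\le\frac{C}{\eta t}.\tag{14}$$
In particular, $S_j=o(j)$ almost surely.

Let $K_n=\#\{k<n:V_k>-v_0\}$ count the noisy iterations.

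**Lemma 3.** *For every $\eta>0$, there are a constant $C_\eta$ and a random variable $\Xi$, with $\mathbb P(\Xi>t)\le C_\eta/t$ for $t>0$, such that for all $n$,*
$$\Bigl|\log\frac{\sigma_n}{\sigma_0}+An\Bigr|+W_n\le\eta n+CK_n+C_\eta\sum_{k<n}\nu_k^{1/8}+CW_0+\Xi.$$
*The constant $C$ does not depend on $\eta$.*

*Proof.* Let $w=\max(w_0,1/\eta)$ and $F(t)=\int_0^t\min(s/w,1)\,ds$. The derivative $F'$ is $1/w$-Lipschitz, and is at most $w_0/w$ on $[0,w_0]$. By Eq. 13,
$$\mathbb E_n\Delta F(W_n)\le F'(W_n)\,\mathbb E_n\Delta W_n+\frac{\mathbb ED^2}{2w}\le-\frac a2\mathbf 1_{W_n>w}+C\mathbf 1_{V_n>-v_0}+C\eta.$$
Sum this inequality, and use $t-w\le F(t)\le t$ and Eq. 14. We obtain
$$W_n+\frac a2\,\#\{k<n:W_k>w\}\le W_0+CK_n+C\eta n+\Xi_1,\tag{15}$$
where $\Xi_1$ has a tail of the required form.

For the noise-free ES started at $Z_0=y$, put $g_m(y)=\mathbb E|\sum_{k<m}(H_k+A)|$. By (A4) and $|H_k|\le D_k$, we have $g_m(y)/m\to0$. For each $y$, almost surely no tie occurs, so the first $m$ rankings are constant in a random neighborhood of $y$. By dominated convergence, $g_m$ is continuous. Compactness then gives a bounded measurable function $m(y)\ge1$ on $\{\|y\|\le e^w\}$ with $g_{m(y)}(y)\le\eta\,m(y)$.

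Cut the noisy run into blocks, starting from $t_0=0$. Let $t_{j+1}=t_j+m(Z_{t_j})$ if $W_{t_j}\le w$, and $t_{j+1}=t_j+1$ otherwise. In a block of the first kind,
$$V_k\le w+\log\nu_{t_j}+\sum_{t_j\le i<k}D_i.$$
By Lemma 1, the block contains a misranking with conditional probability at most $C_\eta\nu_{t_j}^{1/4}$. If it contains none, it coincides with a noise-free run.

Let $X_j=|\sum_{t_j\le k<t_{j+1}}(H_k+A)|$. The Cauchy–Schwarz inequality gives
$$\mathbb E_{t_j}X_j\le\eta\,(t_{j+1}-t_j)+C\mathbf 1_{W_{t_j}>w}+C_\eta\nu_{t_j}^{1/8}.$$
Sum over the at most $n$ blocks completed by time $n$. Apply Eq. 14 to $\sum_j(X_j-\mathbb E_{t_j}X_j)$, and Eq. 15 to the indicators.

The unfinished block contributes at most $\eta n+\sup_k\bigl(C_\eta(D_k+A)-\eta k\bigr)$. This supremum has the required tail, by a union bound and Chebyshev's inequality. Adding Eq. 15 and rescaling $\eta$ completes the proof. ∎

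To control $K_n$, we need one Lyapunov function that works whether selection is reliable, random, or in between.

**Lemma 4.** *There are $v\ge v_0$, $\nu_*\in(0,1]$ and a function $\Phi\ge0$ with the following properties, where $u_n=V_n+v$ and $\Phi_n=\Phi(W_n,V_n)$. We have $\Phi_n\le Ce^{\kappa V_n}$ and $|\Delta\Phi_n|\le C(1+D_n)$, and $\Phi_n\ge c$ if $u_n>0$. Moreover, whenever $\nu_n\le\nu_*$:*

*(a) If $u_n\le0$, then $\mathbb E_n\Delta\Phi_n\le C\nu_n^\kappa\,\mathbf 1_{W_n\le w_0}$.*

*(b) Under Eq. 3 with $b\ge0$, if $u_n>0$, then $\mathbb E_n\Delta\Phi_n\le-c\,(b+e^{-\theta u_n})$ and $\mathbb P_n(\Delta\Phi_n\le-c)\ge c$.*

*(c) Under Eq. 3 with $b\ge0$, if $W_n>w_0$, then $\mathbb E_n\Delta(\Phi_n-e^{-\theta W_n})\le-ce^{-\theta W_n}$.*

*Proof.* Choose $\mu\ge1$ with $q(e^{\mu h}-1)/\mu\ge\mathbb ED+1$. Define $\phi$ by $\phi(-\infty)=0$ and
$$\phi'(u)=\begin{cases}e^{\kappa u}(2-e^{\theta u}),&u\le0,\\ e^{-\mu u},&0\le u\le L,\\ \frac12e^{-\mu L}\bigl(1+e^{-\theta(u-L)}\bigr),&u\ge L.\end{cases}$$
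Put
$$\Phi=\phi(u)+B\psi,\qquad\psi=\min(e^{\kappa u},1)\,e^{-\theta W}.$$
The constants $v$, $L\ge1$, $B$ and $\nu_*$ will be chosen in this order. The size and increment bounds follow from $0<\phi'(u)\le2\min(1,e^{\kappa u})$.

We first estimate the drift of $\phi(u_n)$ when $W\ge w_0$. The second and third ranges below are needed only for (b) and (c).

*Range $u\le h$.* The function $e^{-\kappa t}\phi'(t)$ is decreasing on $\mathbb R$. For $t<h$, its logarithmic derivative is at most $-\frac\theta2e^{\theta t}$. Integrating $\phi'$ from $u$ to $u+\Delta V$ gives
$$\Delta\phi\le\phi'(u)\Bigl[\frac{e^{\kappa\Delta V}-1}{\kappa}-ce^{\theta u}\mathbf 1_{\Delta V\le-h}\Bigr].$$
By Eqs. 11 and 12, the bracket has conditional mean at most $Ce^{-2\theta W}+Ce^{2\theta(u-v)}-ce^{\theta u}$, with constants independent of $v$ and $L$. Fix $v$ so large that
$$\mathbb E_n\Delta\phi\le\phi'(u)\bigl[Ce^{-2\theta W}-ce^{\theta u}\bigr].\tag{16}$$

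*Range $h\le u\le L$.* The function $\phi$ is increasing, and is concave on $[0,\infty)$. Hence
$$\Delta\phi\le\phi'(u)\Bigl[D-\frac{e^{\mu h}-1}{\mu}\mathbf 1_{\Delta V\le-h}\Bigr],$$
and so $\mathbb E_n\Delta\phi\le-\phi'(u)$.

*Range $u\ge L$.* On $(0,u)$, the logarithmic derivative of $\phi'$ is at most $-\frac\theta2e^{-\theta(u-L)}$. Replace $u+\Delta V$ by its positive part and use concavity to get
$$\Delta\phi\le\phi'(u)\bigl[\Delta V+(D-u)^+-ce^{-\theta(u-L)}\mathbf 1_{\Delta V\le-h}\bigr].$$
Since $\nu\le1$, we have $V\le W$. By Eqs. 10 and 11, the bracket has conditional mean at most $-b+Ce^{-2\theta(u-v)}-ce^{-\theta(u-L)}$, with constants independent of $L$. Fix $L$ so large that this is at most $-b-e^{-\theta u}$.

*Proof of (a).* Let $u\le0$. If $W>w_0$, Eq. 16 gives $\mathbb E_n\Delta\phi\le C\psi_n$, and Eq. 13 gives $\mathbb E_n\Delta\psi\le-c\psi_n$. Choose $B=C/c$. If $W\le w_0$, then $\mathbb E_n\Phi_{n+1}\le Ce^{\kappa V}\le C\nu^\kappa$.

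*Proof of (b).* Let $u>0$. We have
$$e^{-\theta W}\le e^{\theta v}\nu_*^\theta\,e^{-\theta u}.\tag{17}$$
For small $\nu_*$, this forces $W>w_0$ and makes the positive term of Eq. 16 negligible. Since $\inf_{t\ge-h}\phi'(t)>0$, the three ranges give $\mathbb E_n\Delta\phi\le-c(b+e^{-\theta u})$. Also $\Delta\phi\le-c$ with probability at least $q$.

Finally, $B\Delta\psi\le B\psi_{n+1}$ and $\mathbb E_nB\psi_{n+1}\le Ce^{-\theta W}$. By Eq. 17 and Markov's inequality, adding $B\psi$ preserves both conclusions when $\nu_*$ is small.

*Proof of (c).* If $u\le0$, combine (a) with the case $(s,t)=(0,-\theta)$ of Eq. 13. If $u>0$, use (b), the bound $-\Delta e^{-\theta W}\le e^{-\theta W}$, and Eq. 17 with $\nu_*$ small. ∎

**Lemma 5.** *Assume the hypotheses of (i) or of (ii), and fix $w,\delta>0$. Then $\mathbb P(\mathcal E)\ge1-\delta$ for all initial states with $W_0\le w$ and $\rho_0\le r$, provided that either $Y$ is large enough for the given $r$, or $r$ is small enough for the given $Y$.*

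This lemma proves parts (i) and (ii) of Theorem 1.

*Proof.* Apply Lemma 3 with $\eta=A/6$, and set $\eta'=A/(6C)$ with the constant $C$ of that lemma. Choose $t>0$, independent of $Y$ and $r$, with $\mathbb P(Cw+\Xi>t)\le\delta/2$. Let
$$T=\inf\{n:\rho_n>re^{t-An/2}\},\qquad\bar\nu_n=\varepsilon(re^{t-An/2})/\sqrt Y.$$
Then $\nu_n\le\bar\nu_n$ for $n<T$.

Below, limits are taken as $Y\to\infty$ or as $r\to0$. In both cases $\bar\nu_0\to0$, so $\Phi_0\to0$ uniformly in the initial state. We may assume $\bar\nu_0\le\nu_*$ and $C_\eta\bar\nu_0^{1/8}\le A/6$. Since $\varepsilon$ is monotone, convergence of either series in (T) survives an affine change of index. By dominated convergence, the corresponding sum $\sum\bar\nu_n^\kappa$ or $\sum\bar\nu_n^\kappa/\sqrt{n+1}$ tends to $0$.

Put $J_k=\mathbf 1_{u_k>0,\ k<T}$. We claim that, eventually, with probability at least $1-\delta/2$,
$$\sum_{k<n}J_k\le\eta'n\ \text{ for all }n,\qquad\text{and}\qquad\sum_{k<n}J_k=o(n).\tag{18}$$

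Suppose that Eq. 18 holds and $Cw+\Xi\le t$. For finite $n\le T$, we have $K_n\le\sum_{k<n}J_k$, so Lemma 3 gives $\log\rho_n\le\log r+t-An/2$. Hence $T=\infty$. Then $\nu_n\to0$ and $K_n=o(n)$. Applying Lemma 3 along a sequence $\eta\to0$ gives $\log\sigma_n=-An+o(n)$ and $W_n=o(n)$. Together with Eq. 7, this is $\mathcal E$. It remains to prove the claim.

*Case $\sum\varepsilon_k^\kappa<\infty$.* Stop $\Phi_n$ at $T$, or at the first $n$ with $u_n>0$ if that is earlier. By Lemma 4(a),
$$c\,\mathbb P(\exists k:J_k=1)\le\Phi_0+C\sum_n\bar\nu_n^\kappa\longrightarrow0.$$

*Case $b=0$.* Let
$$S_n=1-\exp\bigl(-\Phi_n/\sqrt{n+1}\bigr),\qquad T'=T\wedge\inf\{n:S_n>1/2\}.$$
Since $\Phi\ge0$,
$$\Delta S_n\le(1-S_n)\bigl(1-e^{-\Delta\Phi_n/\sqrt{n+1}}\bigr).$$
Use $1-e^{-y}\le y-\frac12y^2\mathbf 1_{y<0}$ and Lemma 4(a),(b). For $n<T'$ we get
$$\mathbb E_n\Delta S_n\le\frac{C\bar\nu_n^\kappa}{\sqrt{n+1}}-\frac{cJ_n}{n+1}.$$
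Summing,
$$\frac12\mathbb P(T'<T)+c\,\mathbb E\sum_{k<T'}\frac{J_k}{k+1}\le\Phi_0+C\sum_n\frac{\bar\nu_n^\kappa}{\sqrt{n+1}}\longrightarrow0.$$
So $\sum_kJ_k/(k+1)\le\eta'$ with probability tending to $1$. This gives the first half of Eq. 18 directly, and the second half by Kronecker's lemma.

*Case $b>0$.* Let $S_n$ be the martingale part of $\Phi_{n\wedge T}-\Phi_0$. Lemma 4(a),(b) gives
$$c\sum_{k<n}J_k\le\Phi_0+C\sum_{k<n}\bar\nu_k^\kappa+S_n.\tag{19}$$
The right side is $o(n)$ almost surely. By Eq. 14, there is a fixed $n_0$ such that, eventually, the first half of Eq. 18 holds for all $n\ge n_0$ with probability at least $1-\delta/4$. Taking expectations in Eq. 19 shows that $\mathbb P(\exists k<n_0:J_k=1)\to0$. ∎

**Remark.** Suppose that $b>0$ and that $\varepsilon$ is merely bounded. For large $Y$, Eq. 19 holds with $T=\infty$ and $\bar\nu_k=\sup\varepsilon/\sqrt Y$. Lemma 3 then gives almost sure log-linear convergence, at a rate close to $A$. This is why (iv) assumes $b\le0$.

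**Proof of Theorem 1(iii).** Let $T=\inf\{n:W_n\le w_0\text{ or }\nu_n>\nu_*\}$. Apply Lemma 4(c) to the nonnegative process $\Phi_n+1-e^{-\theta W_n}$. With Eq. 8, this gives
$$\mathbb E\sum_{n<T}|\Delta\log\rho_n|\le C(1+\Phi_0).\tag{20}$$
The same bound holds conditionally from any starting time.

On $\{\rho_n\to0\}$, we have $\nu_n\to0$ and $\sum|\Delta\log\rho_n|=\infty$. Hence $W_n\le w_0$ infinitely often, almost surely on this event. Along these times $\mathbb P_n(\mathcal E)\to1$, by Lemma 5 and the Markov property. Lévy's zero–one law states that $\mathbb P_n(\mathcal E)\to\mathbf 1_{\mathcal E}$ almost surely, which proves the first assertion.

Now let $\varepsilon$ be bounded, and take $Y$ so large that $\hat\nu:=\sup\varepsilon/\sqrt Y\le\nu_*$. We first check that $T<\infty$ almost surely. The process $\Phi_{n\wedge T}$ is a nonnegative supermartingale, so it converges. By the second part of Lemma 4(b) and the conditional Borel–Cantelli lemma, $u_n>0$ happens only finitely often on $\{T=\infty\}$. On that event, eventually $\mathbb E_n\Delta W_n\le-a/2$. By Eq. 14, this contradicts $W_n\ge0$.

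For an integer $m\ge1$, define the finite stopping times $s_0=T$ and $s_{j+1}=\inf\{n\ge s_j+m:W_n\le w_0\}$. Then $\log(\rho_{s_{j+1}}/\rho_{s_j})\le X_j+R_j$, where
$$X_j=\log\frac{\rho_{s_j+m}}{\rho_{s_j}},\qquad R_j=\sum_{s_j+m\le n<s_{j+1}}|\Delta\log\rho_n|.$$

We have $V_{s_j}\le w_0+\log\hat\nu$. So, for fixed $m$ and $Y\to\infty$, both $\mathbb E_{s_j}\Phi_{s_j+m}$ and the probability of a noisy iteration in $[s_j,s_j+m)$ tend to $0$ uniformly. By Eq. 20, $\mathbb E_{s_j}R_j\le C_1$ for large $Y$, where $C_1$ does not depend on $m$.

By Lemma 3 with $\eta=A/4$, the probability $\mathbb P_{s_j}(X_j>-2Am/3)$ is uniformly as small as we wish if first $m$ and then $Y$ are large. Since $\mathbb E_{s_j}X_j^2\le Cm^2$, we can fix $m\ge8C_1/A$ and $Y_0$ such that, for all $Y\ge Y_0$,
$$\mathbb E_{s_j}X_j\le-Am/2,\qquad\mathbb E_{s_j}R_j\le Am/8.$$

Apply Chebyshev's inequality to the martingale part of $\sum_{j<J}X_j$, and Markov's inequality to $\sum_{j<J}R_j$. For all large $J$,
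$$\mathbb P_{s_0}\bigl(\rho_{s_J}\le\rho_{s_0}e^{-AmJ/8}\bigr)\ge1/3.$$
Letting $J$ grow and using Lemma 5 with $\delta=1/2$ gives $\mathbb P_{s_0}(\mathcal E)\ge1/6$. The same bound holds at every $s_j$. By Lévy's zero–one law, $\mathbb P(\mathcal E)=1$. ∎

We turn to necessity.

**Lemma 6.** *Assume Eq. 3 and $b\le0$. For every large enough $w$, there are $m\ge1$ and $c_w>0$ with the following property. If $W_0\le w$, then $T=\inf\{n\ge m:W_n\le w\}$ satisfies, for all integers $t\ge1$,*
$$\mathbb P(T>t)\ge c_w\min(\nu_0,1)^\kappa\times\begin{cases}t^{-1/2}&\text{if }b=0,\\1&\text{if }b<0.\end{cases}$$

*Proof.* We chain three steps by the strong Markov property.

*Step 1: leaving $\{W\le w\}$.* By Eq. 7 and $|H_0|\le D_0$, there is $t_0>0$ such that $\|Z_1\|\ge t_0$ with probability at least $1/2$. By (A2), each later iteration has a fixed positive probability that $H(U^\pi)\le-2h$ and $\|G^\pi\|\le(1-e^{-h})t_0$ for all $\pi$. If $\|Z_n\|\ge t_0$, such an iteration gives $\|Z_{n+1}\|\ge e^h\|Z_n\|$.

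For a suitable $m$, therefore, $W_m\ge w+1$ with probability bounded below. Intersect with the event $\{\sum_{k<m}D_k\le C_w\}$ for a large $C_w$. With probability still bounded below, we also have $V_m\ge\log\nu_0-C_w$.

*Step 2: reaching the noise level.* Let $\mathcal R=\{W>w,\ V\le-v'\}$, with $v'\ge v_0$ and $w\ge w_0$, and put
$$\Psi=\bigl(e^{\kappa V}+e^{(\kappa+\theta)V}\bigr)\bigl(1-e^{2\theta(w-W)}\bigr).$$
Expand the product. Apply Eq. 12 to $e^{\kappa V}$ and Eq. 13 to the three other terms. On $\mathcal R$,
$$\mathbb E_n\Delta\Psi\ge e^{\kappa V}\bigl[-Ce^{-2\theta W}-Ce^{2\theta V}+ce^{\theta V}+ce^{2\theta(w-W)}\bigr],$$
with constants independent of $w$ and $v'$. For large $w$ and $v'$, this is at least $ce^{(\kappa+\theta)V}$.

On $\mathcal R$ we also have $\Psi\le2$ and, for $L>0$,
$$\mathbb E_n(\Psi_{n+1}-L)^+\le\mathbb E_n(\Psi_{n+1}^+)^2/L\le Ce^{2\kappa V}/L.$$
So, for a large constant $L$, the process $\min(\Psi_n,L)$, started at time $m$ and stopped on leaving $\mathcal R$, is a submartingale bounded above. The exit time is finite by Eq. 13, and $\Psi\le0$ when $W\le w$. By Fatou's lemma, the exit satisfies $W>w$ with probability at least $\min(\Psi_m,L)/L$.

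Together with Step 1, the run reaches $\{W>w,\ V>-v'\}$ at a time in $[m,T)$ with probability at least $c_w\min(\nu_0,1)^\kappa$.

*Step 3: staying there.* Let $X=\min(V,W)$, and let $\bar x\ge w$ be a large constant. By Eq. 11, a bounded number of iterations that increase both $V$ and $W$ bring $X$ above $\bar x+1$, with probability bounded below. Restart the clock there, and let $T_0=\inf\{n:X_n\le\bar x\}$. It suffices to bound $\mathbb P(T_0>t)$ from below. By Eq. 10,
$$\mathbb E_n\bigl[|\Delta X+H_n^{\rm rand}|\,e^{D}\bigr]\le Ce^{-2\theta X}.\tag{21}$$

If $b<0$, choose $s\in(0,1]$ with $\mathbb Ee^{sH(U)}<1$. For large $\bar x$, Eq. 21 makes $\exp(-sX_{n\wedge T_0})$ a supermartingale. Hence $\mathbb P(T_0=\infty)\ge1-e^{-s}$.

If $b=0$, let $g(x)=\int_0^{(x-\bar x)^+}(1-e^{-\theta y})\,dy$, a convex and $1$-Lipschitz function. Since $H(U)$ is centered and $\mathbb P(H(U)\le-2h)>0$,
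$$\mathbb E\,g(x-H(U))\ge g(x)+ce^{-\theta(x-\bar x)}\qquad(x>\bar x).$$
For large $\bar x$, Eq. 21 then makes $S_n=g(X_{n\wedge T_0})$ a submartingale. It satisfies $|\Delta S_n|\le D_n$ and $S_0\ge c_1:=g(\bar x+1)$, and it vanishes exactly from time $T_0$ on.

Let $L=B\sqrt t$ and $T_L=\inf\{n:S_n\ge L\}$. If $S_0<L$, optional stopping gives
$$c_1\le\mathbb ES_{t\wedge T_L}\le2L\,\mathbb P(T_0>t\wedge T_L)+t\,\mathbb E(D-L)^+.$$
The last term is at most $\mathbb ED^3/B^2$. For a large constant $B$, we obtain $\mathbb P(T_0>t\wedge T_L)\ge c_1/(4L)$. This bound is trivial if $S_0\ge L$.

By Kolmogorov's inequality for the martingale part, $S$ falls from a value at least $L$ to $0$ within $t$ steps with probability at most $t\,\mathbb ED^2/L^2\le1/2$. Hence $\mathbb P(T_0>t)\ge c_1/(8B\sqrt t)$. ∎

**Proof of Theorem 1(iv).** Let $\mathcal L=\{\limsup_n\frac1n\log\|x_n\|<0\}$. By Eq. 7, $\limsup_n\frac1n\log\rho_n<0$ almost surely on $\mathcal L$. By Eqs. 8 and 14, almost surely
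$$-\log\rho_n\le C\sum_{k<n}e^{-W_k}+o(n).$$
Hence $-\log\rho_n\le Cn+o(n)$. Also, on $\mathcal L$, the set $\{k:W_k\le w\}$ has positive lower density for all large $w$.

For a large integer $w$, take $m$ from Lemma 6. Let $s_0=\inf\{n:W_n\le w\}$ and $s_{j+1}=\inf\{n\ge s_j+m:W_n\le w\}$. Positive lower density implies $s_j=O(j)$. Up to a null set, $\mathcal L$ is therefore covered by the countably many events
$$\mathcal L_{w,L}=\{s_{j+1}\le Lj\ \text{ and }\ \rho_{s_j}\ge e^{-Lj}\ \text{ for all }j\ge1\},$$
with $w$ and $L$ large integers.

On $\mathcal L_{w,L}$, Lemma 6 gives
$$\mathbb P_{s_j}(s_{j+1}-s_j>Lj)\ge c_w\min\bigl(\varepsilon_{Lj}/\sqrt Y,\,1\bigr)^\kappa\times\begin{cases}(Lj)^{-1/2}&\text{if }b=0,\\1&\text{if }b<0.\end{cases}$$
Since (T) fails and $\varepsilon_k$ is nonincreasing, these bounds have an infinite sum. By the conditional Borel–Cantelli lemma, almost surely on $\mathcal L_{w,L}$ we have $s_{j+1}-s_j>Lj$ for infinitely many $j$. This contradicts the definition of $\mathcal L_{w,L}$. So $\mathbb P(\mathcal L)=0$, and Theorem 1 is proved. ∎

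## 3 Examples: which strategies are regular?

**Self-adaptation.** The log-normal self-adaptive $(1,\lambda)$-ES has $\tau>0$, $\gamma=(1,0,\dots,0)$ and $H(U)=\tau\xi_1$. Assumptions (A1) and (A2) are immediate, and $b=0$.

Assumption (A3) holds for $\lambda\ge3$ (compare [7]). Let $F$ be the distribution function of one coordinate of $M_1$, and let $\mathcal N$ be a standard Gaussian independent of $\xi_1$. By symmetry,
$$a=\tau\lambda\,\mathbb E\bigl[\xi_1\,k(e^{\tau\xi_1}|\mathcal N|)\bigr],\qquad k(t)=\tfrac12\bigl(F(t)^{\lambda-1}+(1-F(t))^{\lambda-1}\bigr).$$
The function $k$ is strictly increasing for $t>0$, so $a>0$. Only the noise-free hypothesis (A4) remains to be assumed.

**Step-length rules.** Cumulative step-size adaptation without cumulation has $\tau=0$, $\sum_i\gamma_i=1$ and
$$H(U)=\frac1{d_\sigma}\Bigl(\frac{|\sum_i\gamma_iN_i|}{|\gamma|\,\mathbb E|N_1|}-1\Bigr),\qquad d_\sigma>0.$$
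It satisfies (A1) and (A2), with $b=0$. We now verify all four assumptions for a family that contains its one-parent version.

**Property 2.** *Take the Euclidean norm, $\tau=0$, $\gamma=(1,0,\dots,0)$ and $H(U)=k_1|N_1|-k_2$, with $k_1,k_2>0$. For all large enough $\lambda$, this ES is regular.*

*Proof.* Assumptions (A1) and (A2) are clear. Assumption (A3) holds for large $\lambda$, because the minimum of $\lambda$ standard Gaussians tends to $-\infty$.

For (A4), condition on $Z_n=y$. Let $N^*$ be the selected mutation and $R=|y+N^*|$, so that $|Z_{n+1}|=Re^{k_2-k_1|N^*|}$. Given $\delta>0$, for large $\lambda$ and all $y$,
$$\mathbb E_nR\le|y|+\delta,\qquad\mathbb E_n|Z_{n+1}|\le\delta(1+|y|).\tag{22}$$

The first bound follows from $R\le|y|+\min_i|N_i|$. For the second, fix $L$ large and $\eta$ small. With probability tending to $1$, every point of the ball of radius $L$ is within $\eta$ of some $N_i$. On that event, $R\le(|y|-L)^++\eta$, so either $R\le\eta$ or $|N^*|\ge L-\eta$. The complementary event is handled by the Cauchy–Schwarz inequality.

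Take $\delta\le\min(1/3,\,k_2/(8k_1))$. Since $|N^*|\le|y|+R$, Eq. 22 gives
$$\mathbb E_n\bigl[H_n+3k_1\,\Delta|Z_n|\bigr]\le-k_2/2.\tag{23}$$

By rotation invariance, $|Z_n|$ is a Markov chain. For $y$ in a bounded set, the density of $y+N^*$ is bounded below on the ball of radius $1/(2k_1)$. Along each ray of that ball, $|Z_{n+1}|$ is an increasing, uniformly bi-Lipschitz function of the radius. So the law of $|Z_{n+1}|$ dominates $c\,t^{d-1}dt$ on a fixed interval $(0,t_0)$, and bounded sets are small.

With the drift in Eq. 22, the chain is positive Harris recurrent and its invariant law has a finite mean. Averages of bounded functions of the chain then converge almost surely, from every initial state [10, Theorem 17.0.1]. Apply this to $\mathbb E_nH_n$, a bounded function of $|Z_n|$, and use Eq. 14. We get $\frac1n\log\sigma_n\to-A$ for a constant $A$. Integrating Eq. 23 against the invariant law gives $A\ge k_2/2$. ∎

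In this family, $b=k_1\mathbb E|N_1|-k_2$ takes all three signs, so every case of (T) occurs. Also, $\Lambda(s)\to0$ as $\lambda\to\infty$ for each $s>0$, so $\kappa\to\infty$. Any given $\beta>0$ in Corollary 1 is therefore tolerated by a large enough population.

## 4 Conclusion

For regular strategies with unbiased or negatively biased step-size rules, under the noise model of Eq. 3, the test (T) is necessary and sufficient for a fixed number of resamplings to preserve log-linear convergence. The power-law decay assumed in [5] can be weakened to a logarithmic one, with critical exponent $1/(2\kappa)$ for unbiased rules and $1/\kappa$ for negatively biased ones. The noise-free rate is kept exactly, and with probability one when $b\ge0$ and the relative noise is bounded. For arbitrary rank-based updates, the optimal threshold on $z$ is $2+2(\alpha'-\alpha)/(p\alpha)$, in every dimension.

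**Further work.** Theorem 1 does not cover evolution paths or covariance adaptation. Assumption (A1) also excludes rules based on squared step lengths, which have only some exponential moments. We give no explicit value of $Y_0$.
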